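# Exact Step-Size Limits for All Moments of the Stochastic Partial Update LMS Algorithm with Bounded Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Stochastic Partial Update LMS (SPU-LMS) algorithm saves computation by adapting one of $P\ge2$ blocks of coefficients, drawn at random, per iteration. Godavarti and Hero proved that it is mean-square stable for $\mu B<2$ on persistently exciting deterministic inputs with $\|X_k\|^2\le B$. For a class of mixing inputs they obtained stability of each moment below an unspecified step size. We determine the exact range for bounded inputs. For every $p>0$, the $p$-th moment is exponentially stable for all persistently exciting inputs with $\|X_k\|^2\le B$, deterministic or in that mixing class, if and only if

$$\mu B<2\quad\text{and}\quad \mu B\le 4/p .$$

For $\mu B<2$, the worst-case probability that the noise-free weight error ever grows by a factor $T\ge1$ is exactly $T^{-4/(\mu B)}$. For unbounded persistently exciting inputs in the mixing class, step sizes of order $1/p$ suffice. Under an explicit condition we also find the exact range for general random selection rules, and we identify rules that improve on the fixed partition.

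**Keywords:** partial update LMS, moment stability, persistent excitation, random matrix products, hypercontractivity.

## 1 Introduction

Long adaptive filters, such as those in echo cancellers and antenna arrays, spend much of their arithmetic on coefficient updates. Partial update algorithms lower this cost by adapting only some coefficients at a time [4]. The periodic and sequential algorithms [5] follow a fixed schedule and can fail on inputs that resonate with it. Godavarti and Hero [9] introduced SPU-LMS to remove this defect. It splits the coefficients into $P$ fixed blocks and updates one block at random.

Two stability theorems are given in [9]. Theorem 1 there states that $\mu B<2$ ensures exponential mean-square convergence for persistently exciting deterministic inputs with $\|X_k\|^2\le B$. Theorem 2 there, adapted from Guo, Ljung and Wang [10], treats linearly filtered $\phi$-mixing inputs. It states that, for each $p\ge1$, persistent excitation is equivalent to $L_p$ exponential stability on some interval $(0,\mu^*]$. The value of $\mu^*$ is not determined.

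Later work provides sufficient conditions for related recursions. Mean-square rates for iterations that sample both equations and coordinates appear in [6, 15], and higher moments of randomized linear solvers are bounded in [1]. The $L_p$ stability of momentum LMS is studied in [13]. The result closest to ours is that of Durmus et al. [7], which builds on [11]. For bounded i.i.d. matrices it gives a sufficient step size of order $1/p$, together with a scalar example whose high moments diverge. Markovian data are treated in [8]. Applied to SPU-LMS, the step size of [7] requires independent inputs and tends to zero with the smallest eigenvalue of the input covariance.

This paper finds the exact limit for bounded inputs. It does not depend on the strength of excitation, the mixing rate, the filter length or the number of blocks. Here "exact" refers to the worst case over inputs with a given bound, and a particular input may tolerate a larger step.

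The contributions are the following.

- For bounded, persistently exciting deterministic inputs, we extend Theorem 1 of [9] to every moment and prove that the range $\mu B<2$, $\mu B\le4/p$ cannot be enlarged. Full-update LMS converges on these inputs for all $\mu B<2$, so the two algorithms have the same range exactly when $p\le2$.
- We show that the same range gives the optimal $\mu^*$ in Theorem 2 of [9] for bounded inputs. Its interior survives small unbounded perturbations with sub-Gaussian sums. For the whole class of that theorem we obtain $\mu^*=1/(pB_0)$, with all constants independent of $p\ge1$.
- We find the exact worst-case tail of the largest noise-free error excursion.
- We treat general selection rules with equal update probabilities, subject to condition (5) below. The conclusion of [9] mentions uniformly random subsets and sees no evident benefit in them. For $P\ge3$ they have the widest range among rules that update at most $N/P$ coefficients per iteration.

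Section 2 describes the algorithm and analyzes a single update and deterministic signals. Section 3 treats mixing signals and error tails. Section 4 gives an example and compares selection rules, and Section 5 concludes. The longer proofs are in the appendices.

## 2 The SPU-LMS Algorithm and Its Selection Rules

Let $X_k,W_k\in\mathbb C^N$, $N\ge2$, be the input and weight vectors, and let $d_k=W_{opt}^HX_k+n_k$ be the desired signal. The update is

$$W_{k+1}=W_k+\mu\,(d_k-W_k^HX_k)^*\,I_kX_k. \tag{1}$$

The masks $I_k$ are i.i.d. diagonal matrices with entries in $\{0,1\}$, independent of the signals. We write $D$ for a generic mask and assume $E[D]=qI$ with $q>0$. Define

$$\kappa_{jl}=\Pr(D_{ll}=0\mid D_{jj}=1),\qquad \kappa=\max_{j\ne l}\kappa_{jl}.$$

We assume $\kappa>0$, which excludes only the rules that always update all coefficients or none. In particular $q<1$. Three rules are of special interest.

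- The *partition rule* of [9] draws one of $P\ge2$ fixed blocks of equal size. It has $q=1/P$ and $\kappa=1$.
- The *subset rule* draws a uniform subset of size $N/P$. It has $q=1/P$ and $\kappa=(N-N/P)/(N-1)$.
- The *coin rule* selects each coefficient independently with probability $1/2$. It has $q=\kappa=1/2$.

The weight error $V_k=W_k-W_{opt}$ obeys

$$V_{k+1}=(I-\mu I_kX_kX_k^H)V_k+\mu n_k^*I_kX_k. \tag{2}$$

Let $\Phi(t,s)=\prod_{k=s}^{t-1}(I-\mu I_kX_kX_k^H)$, with later factors on the left. We use the Euclidean norm and write $\|Z\|_p=(E\|Z\|^p)^{1/p}$ for $p>0$.

The algorithm is *$L_p$-stable at $\mu$* if there are $M<\infty$ and $\alpha>0$ such that

$$\|\Phi(t,s)v\|_p\le Me^{-\alpha\mu(t-s)}\qquad\text{for all }\|v\|=1,\ t\ge s\ge0. \tag{3}$$

It is *uniformly $L_p$-stable on $(0,\mu^*]$* if one pair $M,\alpha$ serves for all $\mu\le\mu^*$. After a change of constants, this is the property in Theorem 2 of [9].

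The step-size limit will be

$$b_p=\begin{cases}2,&0<p\le2,\\[2pt] \dfrac{4}{2+\kappa(p-2)},&p>2.\end{cases} \tag{4}$$

Call $b>0$ *admissible* if $b<2$ and $b\le b_p$. Our sufficiency proof uses the condition

$$p\le2\qquad\text{or}\qquad 3\kappa^2(p-2)^2\ge p^2-10p+12. \tag{5}$$

This holds for every $p$ if $\kappa\ge1/\sqrt3$, for $p\le26$ if $\kappa\ge1/2$, and for $p\le8$ under any rule. **For the partition rule, (5) always holds and $b_p=\min(2,4/p)$.**

### 2.1 Analysis: A Single Update

For a unit vector $u$ and a scaled input $Y=\sqrt\mu X$, put

$$m_p(u,Y)=E\|u-DYY^Hu\|^p .$$

When $Y^Hu$ is small, a full update reduces $\|u\|^2$ by an amount quadratic in $Y^Hu$. A partial update can change it by a linear amount of either sign. The linear terms cancel in the mean square, but their variance enters every higher moment. The next inequality controls this effect.

**Lemma 1** *Let $r>1$, $0<\kappa\le1$ and $3\kappa^2(r-1)^2\ge r^2-5r+3$. For $A>C\ge0$ put $Q=(A^2+C^2)/2$ and $d=\kappa(r-1)(A-C)^2/2$. If $d\le Q$, then*

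$$\kappa(A^{2r}+C^{2r})<(1+\kappa)(Q+d)^r-(1-\kappa)(Q-d)^r. \tag{6}$$

Proof: See Appendix A.

The case $\kappa=1$ is the two-point inequality of Bonami [3] and Beckner [2]. The extension to $\kappa<1$ is needed for the other rules.

**Lemma 2** *Assume (5), and let $b$ be admissible. If $\|u\|=1$ and $\|Y\|^2\le b$, then*

$$m_p(u,Y)\le\exp\big(-p\,c_0|Y^Hu|^2\big),\qquad c_0=\frac{q(1+\kappa)}{2+pb}\Big(1-\frac b{b_p}\Big). \tag{7}$$

*Moreover $m_p(u,Y)<1$ if $Y^Hu\ne0$. Both claims remain true if $\kappa$ is replaced in (4), (5) and (7) by any number in $[\kappa,1]$.*

Proof: See Appendix A.

### 2.2 Analysis: Deterministic Signals

An input is *persistently exciting* if, for some integer $h\ge1$ and some $\delta>0$,

$$\sum_{k=s}^{s+h-1}E[X_kX_k^H]\ge\delta I\qquad\text{for all }s\ge0. \tag{8}$$

For deterministic inputs the expectation is superfluous. The first lemma adapts the classical excitation argument for LMS [16] to the direction of the error. It holds for every realization of the masks.

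**Lemma 3** *On a window of $h$ consecutive times, suppose that $\|Y_k\|^2\le b$ and $\sum_kY_kY_k^H\ge\lambda I$. Let $V_{k+1}=(I-I_kY_kY_k^H)V_k$ with all $V_k\ne0$, and put $u_k=V_k/\|V_k\|$. Then*

$$\sum_k|Y_k^Hu_k|^2\ge\frac{\lambda}{(1+2bh)^2}.$$

Proof: See Appendix B.

Divide $[s,t)$ into consecutive windows of length $h$, discarding an incomplete last one. Call a window *$(B,h,\delta)$-good* if $\|X_k\|^2\le B$ throughout it and $\sum X_kX_k^H\ge\delta I$ over it. Let $\nu$ be the number of good windows, and let

$$\Omega=\sum_{k=s}^{t-1}\|X_k\|^2\,\mathbf 1\{\|X_k\|^2>B\}.$$

**Lemma 4** *Assume (5), and let $b=\mu^*B$ be admissible. There is $c>0$ such that, for every deterministic input, every $\mu\le\mu^*$, all $t\ge s$ and every unit vector $v$,*

$$\|\Phi(t,s)v\|_p\le\exp(\mu\Omega-c\mu\nu). \tag{9}$$

*If $b<b_p$, one can take $c=c_0\delta/(1+2bh)^2$. As in Lemma 2, $\kappa$ may be replaced by any number in $[\kappa,1]$.*

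Proof: See Appendix B.

**Theorem 1** *Let $p,\mu,B>0$.*

*(a) If (5) holds and $\mu B$ is admissible, the algorithm is $L_p$-stable at $\mu$ for every persistently exciting deterministic input with $\|X_k\|^2\le B$.*

*(b) If $\mu B$ is not admissible, $L_p$-stability fails for some real, periodic, persistently exciting input with $\|X_k\|^2\le B$.*

*(c) If $p>2$ and $\mu B>b_p$, the input in (b) can be chosen so that $E\|\Phi(t,0)v\|^p$ grows exponentially for some $v$. Such growth also occurs for a persistently exciting i.i.d. input with the same bound.*

Proof: See Appendix C.

For the partition rule with $p\ge2$ and $p\mu B<4$, Lemma 4 gives part (a) in the explicit form

$$\|\Phi(t,s)v\|_p\le\exp\left(-\frac{\mu\delta}{P}\cdot\frac{1-p\mu B/4}{(1+p\mu B/2)(1+2\mu Bh)^2}\Big\lfloor\frac{t-s}{h}\Big\rfloor\right). \tag{10}$$

## 3 Analysis of SPU-LMS: Mixing Signals and Error Tails

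### 3.1 Stability Analysis

We use the signal class of [9, 10]:

$$X_k=\psi_k+\sum_{j\in\mathbb Z}A(k,j)\xi_{k-j},\qquad \sum_j\sup_k\|A(k,j)\|<\infty. \tag{11}$$

The matrices $A(k,j)$ and the vectors $\psi_k$ are deterministic, and $\psi_k$ is bounded. This last requirement is implicit in [9]. Without it, even single factors of $\Phi$ have unbounded moments.

The sequence $\xi_k$ is $\phi$-mixing. That is, $|\Pr(G\mid F)-\Pr(G)|\le\phi(m)$ whenever $F\in\sigma(\xi_i:i\le k)$ and $G\in\sigma(\xi_i:i\ge k+m)$, where $\phi(m)\to0$. For some $\theta_0,K_0>0$ and $M_0\ge1$, it also satisfies

$$E\exp\Big(\theta_0\sum_{k\in\mathcal T}\|\xi_k\|^2\Big)\le M_0e^{K_0|\mathcal T|}\qquad\text{for every finite set }\mathcal T\text{ of times}. \tag{12}$$

**Theorem 2** *Let the input belong to this class.*

*(a) Suppose that $\|X_k\|^2\le B$ almost surely, that (5) holds, and that $\mu^*B$ is admissible. Then the algorithm is uniformly $L_p$-stable on $(0,\mu^*]$ if and only if (8) holds. If $\mu^*B$ is not admissible, this equivalence fails for some such input.*

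*(b) In the setting of (a), assume (8) and $\mu^*B<b_p$. Let $Z_k$ be any process, not necessarily mixing or independent of $X_k$, that satisfies a bound of the form (12). For all sufficiently small $\sigma>0$, the algorithm with input $X_k+\sigma Z_k$ is uniformly $L_p$-stable on $(0,\mu^*]$.*

*(c) Drop both boundedness and (5). Then (8) is necessary for $L_p$-stability at any $p$ and $\mu$. If (8) holds, there are positive constants $B_0,M,\alpha$, independent of $p$, such that (3) holds for all $p\ge1$ and $\mu\le1/(pB_0)$.*

Proof: See Appendix D.

Part (c) contains Theorem 2 of [9], and part (a) identifies its best step size for bounded inputs. We do not claim that the constant $B_0$ is optimal.

### 3.2 Performance Analysis

For $\mu B<2$, the noise-free LMS error never increases in norm. The SPU-LMS error can increase, and its worst-case excursions follow an exact power law. Power tails of random linear recursions go back to Kesten [14]. The new feature here is the closed form of the worst case.

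**Theorem 3** *Let $n_k=0$ and $\mu B<2$, and put*

$$p^*=2+\frac1\kappa\Big(\frac4{\mu B}-2\Big).$$

*Assume that (5) holds at $p=p^*$. Then, for every $T\ge1$,*

$$\sup\ \Pr\Big(\sup_{k\ge0}\|V_k\|\ge T\|V_0\|\Big)=T^{-p^*}. \tag{13}$$

*The outer supremum is over $V_0\ne0$ and persistently exciting deterministic inputs with $\|X_k\|^2\le B$. The upper bound holds for all random inputs with this bound. For the partition rule, $p^*=4/(\mu B)$.*

Proof: See Appendix C.

The limit $b_p$ also governs the response to measurement noise.

**Corollary 1** *Let $p\ge1$ and $\sup_k\|n_k\|_p<\infty$. Under the assumptions of Theorem 1(a), $\sup_k\|V_k\|_p<\infty$. If instead $p>2$, $\mu B>b_p$ and $E[n_k]=0$, then $\|V_k\|_p\to\infty$ for the periodic input and initial vector of Theorem 1(c).*

Proof: By (2),

$$V_t=\Phi(t,0)V_0+\mu\sum_{k<t}\Phi(t,k+1)I_kX_kn_k^*.$$

Each $\Phi(t,k+1)$ is independent of $I_kX_kn_k^*$, so (3) and Minkowski's inequality give the first claim. For the second, the conditional mean of $V_t$ given the masks is $\Phi(t,0)V_0$. Jensen's inequality then gives $\|V_t\|_p\ge\|\Phi(t,0)V_0\|_p$. □

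## 4 Discussion and Examples

### 4.1 A Two-Tap Delay Line

Very simple inputs exhibit the instability. Take $N=P=2$ and $X_k=[x_k\ \ x_{k-1}]^T$ with $x_k=1+\varepsilon(-1)^k$, a constant plus a weak tone. This input is persistently exciting, with $B=2(1+\varepsilon^2)$.

Fix $\mu\in(1/2,1)$ and $V_0=[1\ \ {-1}]^T$, and suppose there is no noise. For small $\varepsilon>0$, LMS converges and SPU-LMS converges in mean square. Nevertheless, the fourth moment of the SPU-LMS error grows exponentially. This follows from the argument of Appendix C with $\beta=2\mu$.

### 4.2 Choice of the Selection Rule

**Corollary 2** *Consider the rules of Section 2 that update at most $N/P$ coefficients per iteration, where $P$ divides $N$. Suppose that $P\ge3$, or that $P=2$ and $p\le26$. Among these rules, the subset rule has the widest worst-case range of $L_p$-stability in Theorem 1, and the partition rule has the narrowest. The two ranges differ if $p>2$ and $N>P$.*

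Proof: The budget gives $\sum_{l\ne j}(1-\kappa_{jl})\le N/P-1$. Hence

$$1\ge\kappa\ge\frac{N-N/P}{N-1}>1-\frac1P .$$

Thus (5) holds for every such rule, and Theorem 1 gives its exact range. The subset and partition rules attain the extreme values of $\kappa$. □

### 4.3 Peak-Limited Inputs

The choice of rule matters much more when every entry of the input is bounded separately. The next theorem compares two rules with the same average cost. It does not need (5).

**Theorem 4** *Let $p>2$ and let $N$ be even. Consider persistently exciting deterministic inputs whose entries satisfy $|x_{k,j}|^2\le B/N$. Put*

$$\hat b=\frac4p\ \text{ for the partition rule with }P=2,\qquad \hat b=\frac{4N}{2N+p-2}\ \text{ for the coin rule}.$$

*If $\mu B<\hat b$, the algorithm is $L_p$-stable for all such inputs. If $\mu B>\hat b$, it is not $L_p$-stable for some such input.*

Proof: See Appendix E.

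For $N=64$ and $p=10$, the limits are $0.4$ and about $1.88$. For fixed $p$, the coin rule approaches the LMS limit $2$ as the filter grows, whereas random even-odd updating stays at $4/p$.

## 5 Conclusion

For bounded, persistently exciting inputs that are deterministic or in the mixing class (11)–(12), the worst-case range of $L_p$-stability of SPU-LMS is exactly $\mu B<2$, $\mu B\le4/p$. Random partial updating therefore preserves the mean-square range of LMS and reduces the range of every higher moment. Other selection rules lessen this loss.

The analysis covers all moments for the algorithm of [9]. For rules and moments that violate (5), the value $b_p$ remains an upper bound, but we have not determined the exact limit. The best constant for general unbounded inputs also remains open.

## APPENDICES

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Put $a=\kappa(r-1)$ and first suppose $C>0$. By homogeneity, take $A^2=e^t$ and $C^2=e^{-t}$ with $t>0$. With $s=\cosh t-1$, we have $Q=1+s$ and $d=as$. Define

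$$U_\pm=1+(1\pm a)s,\qquad R(t)=(1+\kappa)U_+^r-(1-\kappa)U_-^r .$$

We must prove $R(t)>2\kappa\cosh rt$ whenever $U_-\ge0$. Note that $R(0)=2\kappa$ and $R'(0)=0$.

We claim that $R''-r^2R>0$ when $t>0$ and $U_->0$. Since $d^2/dt^2=s(2+s)\,d^2/ds^2+(1+s)\,d/ds$,

$$\Big(\frac{d^2}{dt^2}-r^2\Big)(1+\lambda s)^r=r(1+\lambda s)^{r-2}\big[\lambda-r+(2r-1)\lambda(\lambda-1)s\big].$$

Write $\Sigma=U_+^{r-2}+U_-^{r-2}$ and $\Theta=U_+^{r-2}-U_-^{r-2}$. Taking $\lambda=1\pm a$ gives

$$\begin{aligned}\frac{R''-r^2R}{r}={}&(2r-1)as\big[(1+\kappa)(1+a)U_+^{r-2}+(1-\kappa)(1-a)U_-^{r-2}\big]\\&-(r-1)(1-\kappa^2)\Theta.\end{aligned} \tag{14}$$

If $r\le2$, then $a\le1$ and $\Theta\le0$, so (14) is positive.

If $r>2$, then $\Theta>0$, and the bracket in (14) equals $(1+\kappa a)\Sigma+(\kappa+a)\Theta$. Put $\tau=\frac12\log(U_+/U_-)$, so that $\tanh\tau=as/(1+s)\le as$. Monotonicity and concavity of $\tanh$ give

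$$\Theta/\Sigma=\tanh((r-2)\tau)\le\max(r-2,1)\,as.$$

Thus (14) is strictly larger than

$$as\Sigma\,\big[(2r-1)(1+\kappa^2(r-1))-(r-1)(1-\kappa^2)\max(r-2,1)\big].$$

For $r\le3$ this bracket is positive. For $r\ge3$ it equals $3\kappa^2(r-1)^2-(r^2-5r+3)\ge0$. This proves the claim.

The function $R'\cosh rt-rR\sinh rt$ vanishes at zero and has derivative $(R''-r^2R)\cosh rt>0$. Hence $R(t)/\cosh rt$ increases strictly from $2\kappa$. This proves (6), including the endpoint $U_-=0$ by continuity.

If $C=0$, then $d\le Q$ forces $a\le1$, so $U_->0$ for all $t$. The ratio of the right side of (6) to the left side is the limit of the strictly increasing function $R(t)/(2\kappa\cosh rt)$. It therefore exceeds one. □

**Proof of Lemma 2.** Put $\omega=Y^Hu$ and assume $\omega\ne0$, since otherwise $m_p=1$. Let

$$z_j=|u_j-\omega Y_j|^2-|u_j|^2,\qquad\Delta=(2-\|Y\|^2)|\omega|^2.$$

Then

$$\|u-\omega DY\|^2=1+\sum_jD_{jj}z_j,\qquad\sum_jz_j=-\Delta,\qquad0<\Delta\le1.$$

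For $p\le2$, Jensen's inequality gives $m_p\le(1-q\Delta)^{p/2}\le\exp(-pq(1-b/2)|\omega|^2)$. This implies both claims.

Now let $r=p/2>1$. We first reduce the problem to two coordinates. Write $Y=Y_++Y_-$, where $Y_+$ keeps the entries with $z_j>0$. Let $Z_+$ be the sum of the positive $z_j$, and let $Z_-=Z_++\Delta$. Define

$$A=\|u-\omega Y_+\|=\sqrt{1+Z_+},\qquad C=\|u-\omega Y_-\|=\sqrt{1-Z_-}.$$

Since $Y_+$ and $Y_-$ have disjoint supports,

$$A^2+C^2=2-\Delta,\qquad0<A-C\le|\omega|\,\|Y_+-Y_-\|=|\omega|\,\|Y\|. \tag{15}$$

Draw an index $l$ with probability $\max(-z_l,0)/Z_-$ and an index $j$ with probability $\max(z_j,0)/Z_+$, both independently of $D$. If $Z_+=0$, let $j$ be any index other than $l$. Then

$$\sum_iD_{ii}z_i=E_{j,l}[Z_+D_{jj}-Z_-D_{ll}].$$

For fixed $j,l$, the variable $1+Z_+D_{jj}-Z_-D_{ll}$ takes the values $A^2$, $C^2$ and $1-\Delta$ with probabilities $q\kappa_{jl}$, $q\kappa_{jl}$ and $q(1-\kappa_{jl})$. Otherwise it equals $1$. Jensen's inequality yields $m_p\le1+qE_{j,l}F(\kappa_{jl})$, where

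$$F(x)=x(A^p+C^p-2)+(1-x)\big((1-\Delta)^r-1\big).$$

The pairs $(A^2,C^2)$ and $(1,1-\Delta)$ have the same sum, and $A^2\ge1$. Convexity gives $A^p+C^p\ge1+(1-\Delta)^r$, so $F$ is nondecreasing. Therefore

$$m_p\le1+qF(\kappa).$$

The same holds for any larger $\kappa\le1$, and the rest of the proof makes no further use of the rule.

Take $Q,d$ as in Lemma 1, and set $\Psi(x)=(1+\kappa)(Q+x)^r-(1-\kappa)(Q-x)^r$. Since $Q=1-\Delta/2$,

$$F(\kappa)=\kappa(A^p+C^p)-\Psi(\Delta/2).$$

By (15) and the identity $1+\kappa(r-1)=2/b_p$,

$$\Delta/2-d\ge|\omega|^2(1-\|Y\|^2/b_p)\ge\sigma,\qquad\text{where }\sigma=|\omega|^2(1-b/b_p)\ge0.$$

In particular $d\le\Delta/2\le Q$. Condition (5) is the hypothesis of Lemma 1 with $r=p/2$, so

$$F(\kappa)<\Psi(d)-\Psi(\Delta/2)\le(1+\kappa)\big[(Q+d)^r-1\big]\le(1+\kappa)\big[(1-\sigma)^r-1\big].$$

This proves $m_p<1$. Finally, $\sigma\le b$ gives

$$1-(1-\sigma)^r\ge\frac{r\sigma}{1+r\sigma}\ge\frac{p\sigma}{2+pb},$$

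and (7) follows. □

## B Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Let the window start at $s$, and put $\omega_k=Y_k^Hu_k$. The vector $u_{k+1}$ is the normalization of $u_k-\omega_kI_kY_k$. Hence $\|u_{k+1}-u_k\|\le2\sqrt b\,|\omega_k|$, and

$$|Y_k^Hu_s|\le|\omega_k|+2b\sum_{i=s}^{k-1}|\omega_i|.$$

Taking Euclidean norms over the window and using Cauchy–Schwarz gives $\sqrt\lambda\le(1+2bh)(\sum_k|\omega_k|^2)^{1/2}$. □

**Proof of Lemma 4.** Put $V_k=\Phi(k,s)v$ and $Y_k=\sqrt\mu X_k$. Let $g_k=m_p(V_k/\|V_k\|,Y_k)$ if $V_k\ne0$, and $g_k=1$ otherwise. We have $g_k>0$, because each coordinate is left unchanged with probability at least $1-q>0$. The conditional mean of $\|V_{k+1}\|^p$ given the earlier masks is $g_k\|V_k\|^p$. Consequently

$$E\Big[\|V_t\|^p\Big/\prod_{k=s}^{t-1}g_k\Big]=1. \tag{16}$$

It suffices to show that $\prod g_k\le\exp(p\mu\Omega-pc\mu\nu)$ on every path with $V_t\ne0$.

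If $\|X_k\|^2>B$, then $g_k\le(1+\mu\|X_k\|^2)^p\le\exp(p\mu\|X_k\|^2)$. At all other times $g_k\le1$ by Lemma 2. By Lemmas 2 and 3, the product over a good window is at most

$$\exp\big(-pc_0\mu\delta/(1+2bh)^2\big).$$

This settles the case $b<b_p$.

Suppose $b=b_p$. The case just proved covers $\mu\le\mu^*/2$. For $\mu^*/2<\mu\le\mu^*$, Lemma 3 shows that each good window contains a time with

$$|Y_k^Hu_k|^2\ge\eta:=\frac{\mu^*\delta}{2h(1+2bh)^2}.$$

On the compact set $\{\|u\|=1,\ \|Y\|^2\le b,\ |Y^Hu|^2\ge\eta\}$, the continuous function $m_p$ is strictly below one. It is therefore at most some $\varrho\in(0,1)$. Any $c\le-\log\varrho/(p\mu^*)$ works for these step sizes, and we take the smaller of the two constants. □

## C Proofs of Theorems 1 and 3

The lower bounds use inputs that keep the error nearly orthogonal to the input. In this appendix, "mask" means a value of $D$ with positive probability.

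**Lemma 5** *Let $\Pi\subset\mathbb R^N$ be a subspace of dimension at least two that every mask maps into itself. Let $x\in\Pi$ be a unit vector such that every mask annihilating $x$ annihilates $\Pi$. Suppose that*

$$E(w^TDx)^2\ge q\chi\qquad\text{for all unit }w\in\Pi\text{ with }w\perp x.$$

*Let $p>2$, $0<\beta<2$ and $\beta(1+(p-2)\chi)>2$. Then there are $K,g>0$ with the following property for all small $\varepsilon>0$. Define*

$$\mathcal C=\{yx+z:\ z\in\Pi\setminus\{0\},\ z\perp x,\ |y|\le K\varepsilon\|z\|\}\subset\Pi.$$

*If $Y\in\Pi$ and $\|Y-\sqrt\beta x\|\le\varepsilon$, or if $Y\in\Pi^\perp$, then every matrix $I-DYY^T$ maps $\mathcal C$ into itself and multiplies norms on $\mathcal C$ by $1+O(\varepsilon)$. Moreover,*

$$m_p(u,Y)\ge\exp\big(g(Y^Tu)^2\big)\qquad\text{for unit }u\in\mathcal C. \tag{17}$$

Proof: If $Y\in\Pi^\perp$, the update is the identity on $\Pi$ and the claims are immediate. Otherwise $YY^T=\beta xx^T+\mathcal E$ with $\|\mathcal E\|\le4\varepsilon$.

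Masks with $Dx=0$ produce no update. Over the finitely many other masks, let $\rho=\max|1-\beta\|Dx\|^2|<1$, and put $K=7/(1-\rho)$. Take $v=yx+z\in\mathcal C$ with $\|z\|=1$, and assume $K(2K+6)\varepsilon\le1$. Its image is

$$v-\beta yDx-D\mathcal Ev=y'x+z'\in\Pi,\qquad z'\perp x.$$

Since $\|D\mathcal Ev\|\le6\varepsilon$,

$$|y'|\le(\rho K+6)\varepsilon=(K-1)\varepsilon,\qquad\|z'\|\ge1-(2K+6)\varepsilon\ge1-1/K.$$

Thus the image lies in $\mathcal C$.

A unit vector $u\in\mathcal C$ has the form $w+O(\varepsilon)$, where $w\in\Pi$ is a unit vector orthogonal to $x$. Hence $\omega=Y^Tu=O(\varepsilon)$. Write $\|u-\omega DY\|^2=1+\zeta$. Then

$$\zeta=-\omega\big[2\sqrt\beta\,w^TDx+O(\varepsilon)\big],\qquad E\zeta=-q(2-\|Y\|^2)\omega^2.$$

In particular $\zeta=O(\varepsilon)$, $|\zeta|^3=O(\varepsilon)\omega^2$ and $E\zeta^2\ge(4\beta q\chi-O(\varepsilon))\omega^2$. All these estimates are uniform in $u$ and $Y$. Taylor expansion of $(1+\zeta)^{p/2}$ gives

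$$m_p(u,Y)\ge1+\Big(\frac{pq}2\big[\beta(1+(p-2)\chi)-2\big]-O(\varepsilon)\Big)\omega^2.$$

The leading coefficient is positive. Taking $g$ to be half of it proves (17) for small $\varepsilon$. □

**Construction of unstable inputs.** Suppose Lemma 5 applies with $\beta<\mu B$. Choose a basis of $\Pi$ within distance $\varepsilon$ of $\sqrt\beta x$, and a basis of $\Pi^\perp$ consisting of vectors of length $\varepsilon$. Let $Y_k$ cycle through these $N$ vectors, and set $X_k=Y_k/\sqrt\mu$. For small $\varepsilon$, we have $\|X_k\|^2\le B$. Over each period, $\sum Y_kY_k^T\ge\lambda I$ for some $\lambda>0$.

A trajectory starting from a unit vector $v\in\mathcal C$ stays in $\mathcal C$. By (16), (17) and Lemma 3,

$$E\|\Phi(t,0)v\|^p\ge\exp\Big(\frac{g\lambda\lfloor t/N\rfloor}{(1+2\mu BN)^2}\Big). \tag{18}$$

If the $Y_k$ are instead drawn independently and uniformly from the same vectors, (17) shows that each step multiplies the $p$-th moment by at least $1+g\lambda/N$.

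**Proof of Theorem 1.** Part (a) is Lemma 4 with $\Omega=0$ and $\nu=\lfloor(t-s)/h\rfloor$.

For (c), choose $j\ne l$ with $\kappa_{jl}=\kappa$. Let $\Pi$ be the real plane of these two coordinates, and let $x=(1,1)/\sqrt2$ in that plane. Then $w^TDx=\pm(D_{jj}-D_{ll})/2$, so we can take $\chi=\kappa/2$. The condition $\beta(1+(p-2)\chi)>2$ becomes $\beta>b_p$. Choose $b_p<\beta<\min(2,\mu B)$ and apply the construction.

For (b), only the case $\mu B\ge2$ remains. Let $X_k$ cycle through the coordinate vectors multiplied by $\sqrt{2/\mu}$. Every factor of $\Phi$ is then diagonal with entries $\pm1$, so the error norm is constant. □

**Proof of Theorem 3.** Normalize $\|V_0\|=1$. Since $b_{p^*}=\mu B$, Lemma 2 shows that $\|V_k\|^{p^*}$ is a nonnegative supermartingale, conditionally on the input. The maximal inequality for such supermartingales gives the upper bound $T^{-p^*}$.

For the lower bound, take $p>p^*$, so that $b_p<\mu B$. Use the periodic input and initial vector from Theorem 1(c). By (17), $\|V_k\|^p$ is a submartingale. Theorem 1(a) with exponent two gives $\sum_kE\|V_k\|^2<\infty$, so $V_k\to0$ almost surely.

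Let $\tau$ be the first time that $\|V_k\|\ge T$. By Lemma 5, the norm of the process stopped at $\tau$ is at most $T(1+O(\varepsilon))$. Optional stopping and bounded convergence give

$$1\le T^p(1+O(\varepsilon))^p\Pr(\tau<\infty).$$

Let $\varepsilon\downarrow0$ and then $p\downarrow p^*$. □

## D Proof of Theorem 2

We use the standard devices of truncating the filter and separating windows in time; compare [10].

**Step 1: large inputs.** Put $a_j=\sup_k\|A(k,j)\|$. For $J\subset\mathbb Z$, let $a_J=\sum_{j\in J}a_j$ and $X_k^J=\sum_{j\in J}A(k,j)\xi_{k-j}$. Then

$$\|X_k^J\|^2\le a_J\sum_{j\in J}a_j\|\xi_{k-j}\|^2.$$

Apply Jensen's inequality with weights $a_j/a_J$, followed by (12) and concavity of powers at most one. This gives

$$E\exp\Big(\tau\sum_{k\in\mathcal T}\|X_k^J\|^2\Big)\le M_0\exp\big(K_0\tau a_J^2|\mathcal T|/\theta_0\big)\qquad\text{if }\tau\ge0,\ \tau a_J^2\le\theta_0. \tag{19}$$

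Taking $J=\mathbb Z$ and using the boundedness of $\psi_k$, we find $\theta,K_1>0$ such that

$$E\exp\Big(2\theta\sum_{k\in\mathcal T}\|X_k\|^2\Big)\le M_0e^{K_1|\mathcal T|}$$

for every finite $\mathcal T$. Also $e^{\theta\Omega}\le\prod_{k=s}^{t-1}(1+e^{-\theta B}e^{2\theta\|X_k\|^2})$. Expanding this product yields

$$Ee^{\theta\Omega}\le M_0e^{\eta_B(t-s)},\qquad\eta_B=e^{K_1-\theta B}. \tag{20}$$

**Step 2: good windows.** Assume (8) and put $\lambda=\delta/(8h)$. Let $J=\{j:|j|>L\}$ and $\tilde X_k=X_k-X_k^J$. Choose $L$ so large that

$$h\sup_kE\|X_k^J\|^2\le\frac\delta4,\qquad\frac{12a_J^2}{\theta_0\lambda}\le\min\Big(1,\frac{0.1}{K_0}\Big).$$

By the triangle inequality, $\tilde X_k$ satisfies (8) with $\delta/4$. Thus, on any window whose length $\ell$ is a multiple of $h$, the matrix $\tilde G=\sum\tilde X_k\tilde X_k^H$ has $E\tilde G\ge2\lambda\ell I$.

The vector $\tilde X_k$ depends only on $\xi_{k-L},\dots,\xi_{k+L}$ and has uniformly bounded fourth moments. Ibragimov's inequality [12] states that

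$$|\operatorname{cov}(f,f')|\le2\phi(m)^{1/2}\|f\|_2\|f'\|_2$$

for real variables measurable with respect to a past and a future separated by $m$. Applied to the real and imaginary parts of the entries, it gives $E\|\tilde G-E\tilde G\|^2=o(\ell^2)$, uniformly in the position of the window. We can therefore fix such an $\ell>2L$ with

$$\Pr(\tilde G\ge\lambda\ell I)\ge3/4\ \text{ for every window},\qquad\phi(\ell-2L)\le1/4.$$

Among the $n=\lfloor(t-s)/\ell\rfloor$ windows, define three counts.

- Let $\nu_1$ count the odd-numbered windows with $\tilde G\ge\lambda\ell I$. Each has conditional probability at least $1/2$ of being counted, given the outcomes for the earlier odd windows. Hence $Ee^{-3\nu_1}\le((1+e^{-3})/2)^{n/2}\le e^{-0.3n}$.
- Let $\nu_2$ count the windows with $\sum\|X_k^J\|^2>\lambda\ell/4$. By (19) with $\tau=12/(\lambda\ell)$, we have $Ee^{3\nu_2}\le M_0e^{0.1n}$.
- Let $\nu_3$ count the windows containing a time with $\|X_k\|^2>B$. Fix $B_1\ge3/\theta$ with $\ell\eta_{B_1}\le0.1$. For $B\ge B_1$, (20) gives $Ee^{3\nu_3}\le M_0e^{0.1n}$.

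Put $\delta'=\lambda\ell/4$. By the triangle inequality, a window counted by $\nu_1$ but not by $\nu_2$ or $\nu_3$ is $(B,\ell,\delta')$-good. So the number of good windows satisfies $\nu\ge\nu_1-\nu_2-\nu_3$. Hölder's inequality gives, for all $B\ge B_1$,

$$Ee^{-\nu}\le M_0e^{-n/30}\le2M_0e^{-\gamma(t-s)},\qquad\gamma=\frac1{30\ell}. \tag{21}$$

If $\|X_k\|^2\le B$ almost surely, (21) also holds for that $B$, since the size requirement on good windows is then automatic.

**Step 3: sufficiency.** Suppose that nonnegative variables $\Xi=\Xi(t,s)$ satisfy $Ee^{\theta'\Xi}\le M_1e^{\eta(t-s)}$, where $M_1\ge2M_0$. If $2p\mu\le\min(\theta',1/c)$, then Cauchy–Schwarz, Jensen's inequality and (21) give

$$\begin{aligned}\|e^{\mu\Xi-c\mu\nu}\|_p&\le(Ee^{\theta'\Xi})^{\mu/\theta'}(Ee^{-\nu})^{c\mu}\\&\le M_1^{1/p}\exp\big(-\mu(c\gamma-\eta/\theta')(t-s)\big).\end{aligned} \tag{22}$$

In each part of the theorem, we apply Lemma 4 conditionally on the input and then use (22).

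For (a), we have $\Omega=0$. Decrease $c$ so that $2p\mu^*c\le1$, and take $\Xi=0$, $\eta=0$ and $\theta'=2p\mu^*$. The final assertion of (a) follows from Theorem 1(b), because bounded deterministic inputs belong to the class.

For (b), choose $B'>B$ with $\mu^*B'<b_p$, and write $X'_k=X_k+\sigma Z_k$. A $(B,\ell,\delta')$-good window for $X$ is $(B',\ell,\delta'/4)$-good for $X'$ unless

$$\sigma^2\sum\|Z_k\|^2>\min\big(\delta'/4,(\sqrt{B'}-\sqrt B)^2\big)$$

on that window. Also, $\|X'_k\|^2>B'$ implies $\|X'_k\|\le\sigma\|Z_k\|/(1-\sqrt{B/B'})$. Apply Lemma 4 to $X'$, again with $2p\mu^*c\le1$. Its bound is at most $e^{\mu\Xi-c\mu\nu}$, where $\nu$ refers to $X$ and

$$\Xi=C\sigma^2\sum_{k=s}^{t-1}\|Z_k\|^2.$$

The constants $c,C$ do not depend on $\sigma$. With $\theta'=2p\mu^*$ and small $\sigma$, the assumption on $Z_k$ and Jensen's inequality give $\eta=O(\sigma^2)$. Thus the decay rate in (22) is positive for small $\sigma$.

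For (c), use Lemma 4 with $\kappa$ replaced by $1$, with $B=B_0$ and with $b=1/p$. For $p\ge1$ we have $b\le1$ and $b/b_p\le1/2$, so $c_0\ge q/3$. Hence we may take

$$c=\frac{q\delta'}{3(1+2\ell)^2},$$

which is independent of $p$ and $B_0$. Choose $B_0\ge B_1$ so large that $2/B_0\le\min(\theta,1/c)$ and $\eta_{B_0}/\theta\le c\gamma/2$. Then (20) and (22), with $\Xi=\Omega$, prove (3) with $M=2M_0$ and $\alpha=c\gamma/2$.

**Step 4: necessity.** If (8) fails, then for each $h$ there are times $s_i$ and unit vectors $v_i$ with $\sum_{k=s_i}^{s_i+h-1}E|X_k^Hv_i|^2\to0$. Telescoping over this window gives

$$\|\Phi(s_i+h,s_i)v_i-v_i\|\le\mu\exp\Big(\mu\sum_k\|X_k\|^2\Big)\sum_k\|X_k\|\,|X_k^Hv_i|.$$

Since $\sup_kE\|X_k\|^2<\infty$, the right side tends to zero in probability. Therefore $\liminf_i\|\Phi(s_i+h,s_i)v_i\|_p\ge1$. For large $h$ this contradicts (3). □

## E Proof of Theorem 4

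**Instability.** Apply Lemma 5 with $x=[1,\dots,1]^T/\sqrt N$.

For the partition rule, let $\Pi$ be spanned by the indicator vectors of the two blocks. Then $w^TDx=\pm1/2$, so $\chi=1/2$. For the coin rule, let $\Pi=\mathbb R^N$. Then $E(w^TDx)^2=1/(4N)$ for every unit $w\perp x$, so $\chi=1/(2N)$.

In both cases $2/(1+(p-2)\chi)=\hat b$. Choose $\hat b<\beta<\min(2,\mu B)$. For small $\varepsilon$, the periodic input of Appendix C satisfies $|x_{k,j}|^2\le B/N$, and (18) applies.

**Stability.** Theorem 1 covers the partition rule. For the coin rule, write $D=(I+\operatorname{diag}(\varsigma_j))/2$ with independent uniform signs $\varsigma_j$. Put $r=p/2$ and

$$\omega=Y^Hu,\qquad f=u-\frac{\omega Y}2,\qquad G=\frac{|\omega|^2\|Y\|^2}4,\qquad\Gamma=\frac{|\omega|^2\mu B}{4N}.$$

Here $f\ne0$, since $\mu B<2$. We have $\|u-\omega DY\|^2=Q+S$, where

$$Q=\|f\|^2+G=1-(1-\|Y\|^2/2)|\omega|^2,\qquad S=-\sum_j\varsigma_j\operatorname{Re}(f_j^*\omega Y_j).$$

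The peak constraint gives $ES^2\le4\Gamma\|f\|^2$, and Cauchy–Schwarz gives $S^2\le4G\|f\|^2\le Q^2$. We claim that

$$\|Q+S\|_r\le Q+2(r-1)\Gamma. \tag{23}$$

For $r\ge2$, Bonami's inequality [3] states that $\|a_0+\sum a_j\varsigma_j\|_r^2\le a_0^2+(r-1)\sum a_j^2$ for real coefficients. Thus $\|Q+S\|_r^2\le Q^2+4(r-1)\Gamma Q$, which implies (23).

For $1<r<2$, we use

$$\frac{(1+y)^r+(1-y)^r}2\le1+r(r-1)\big(1-\sqrt{1-y^2}\big),\qquad|y|\le1.$$

To verify this, note that the two sides agree to first order at zero. The second derivative on the right is $r(r-1)(1-y^2)^{-3/2}$. That on the left is at most $r(r-1)/(1-y^2)$, by convexity of $\tau\mapsto(1+y)^{-\tau}+(1-y)^{-\tau}$ on $[0,1]$.

With $y=S/Q$, we have

$$1+\sqrt{1-y^2}\ge1+\frac{\big|\|f\|^2-G\big|}Q\ge\frac{2\|f\|^2}Q.$$

Hence $1-\sqrt{1-y^2}\le S^2/(2Q\|f\|^2)$. Since $S$ is symmetric,

$$E(1+S/Q)^r\le1+2r(r-1)\Gamma/Q\le\big(1+2(r-1)\Gamma/Q\big)^r.$$

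This proves (23) in the remaining case. Substituting for $Q$ and $\Gamma$ gives

$$m_p(u,Y)\le\big(1-(1-\mu B/\hat b)|\omega|^2\big)^{p/2}.$$

Thus (7) holds with $c_0=(1-\mu B/\hat b)/2>0$. The proof of Lemma 4 now gives $L_p$-stability. □
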